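# The Worst-Case Cost of a Truncated Newton Step for Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

The MDOT–TNT solver of Kemertas, Farahmand and Jepson combines temperature annealing with truncated Newton steps, and its measured running time is quadratic in the problem size $n$. We prove that its worst-case running time is at least cubic. For every sufficiently small target error $\varepsilon$, we give an explicit metric with nearly uniform marginals on which the first Newton direction takes $\Omega(n^3\varepsilon^{-1}\log n)$ operations in exact arithmetic. The hard linear system arises from the solver's own warm starts, within a factor of two of its stopping tolerance. Cubic time persists for every discount schedule and every Krylov solver started from zero with identity, Sinkhorn or Jacobi preconditioning.

We also prove matching upper bounds that involve no spectral gap. At inverse temperature $\gamma\gtrsim\log(n/\text{tolerance})$, the worst-case number of conjugate gradient iterations per direction is $\Theta(n\gamma)$ for arbitrary bounded costs. In intrinsic dimension $d\ge2$, it is $\widetilde\Theta(\gamma^{1+d})$ for Lipschitz costs and $\widetilde\Theta(\gamma^{1+d/2})$ for smooth costs. These two rates are attained under annealing on pairs of tori, and without annealing by the $L_1$ and $L_2^2$ costs on $[0,1]^d$.

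## 1 Introduction

Entropic regularization turns discrete optimal transport (OT) into a problem that can be solved with matrix–vector products (Cuturi, 2013). The usual guarantee for such solvers is near-linear time: $\widetilde O(n^2\,\mathrm{poly}(1/\varepsilon))$ operations for an $n\times n$ cost matrix and error $\varepsilon$. Sinkhorn iteration achieves $\widetilde O(n^2\varepsilon^{-2})$ (Dvurechensky et al., 2018), and Jambulapati et al. (2019) achieve $\widetilde O(n^2\varepsilon^{-1})$. Kemertas, Farahmand and Jepson (2025), henceforth KFJ, introduced a truncated Newton solver, MDOT–TNT, that is much faster than both at high precision on their benchmarks.

Its theory is incomplete. KFJ bound the cost of a Newton direction in terms of a spectral gap, which can be exponentially small in the inverse temperature. They argue that this bound is pessimistic because, near the solution, the gradient tends to avoid the slow eigenvectors (their Appx. E). They also ask for a variant of the method with a global rate in terms of $\varepsilon$. An ill-conditioned matrix alone does not settle either point, since annealing might never lead the solver to it. We construct hard systems that the solver does reach.

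This paper makes four contributions. **(i)** We show that MDOT–TNT needs $\Omega(n^3\varepsilon^{-1}\log n)$ operations on an explicit metric. **(ii)** We show that changing the discount schedule or the Krylov method, with any of three standard diagonal preconditioners, cannot bring this below $\Omega(n^3)$. **(iii)** We bound the cost of a Newton direction without a spectral gap and find its exact exponent in each dimension $d\ge2$. **(iv)** We give a discount schedule that saves a factor of the inverse temperature and is optimal, both up to logarithms.

## 2 Background and Related Work

**Notation and Definitions.** Costs satisfy $C\in[0,1]^{n\times n}$, and the marginals $\mathbf r,\mathbf c$ are probability vectors. The row and column sums of $P$ are $\mathbf r(P)$ and $\mathbf c(P)$. We write $H$ for Shannon entropy and $\chi^2(\mathbf y|\mathbf x)=\sum_i(y_i-x_i)^2/x_i$. Exponentials and logarithms act entrywise. The diagonal part of a matrix $A$ is $\operatorname{diag}A$. In our results, a tilde hides powers of $\log\gamma$. Arithmetic is exact.

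### 2.1 Entropic Optimal Transport and the Discounted Newton System

At inverse temperature $\gamma$, dual variables $\mathbf u,\mathbf v$ define the plan $P_{ij}=\exp(u_i+v_j-\gamma C_{ij})$. We always choose $\mathbf v$ so that $\mathbf c(P)$ equals the column target. For a row target $\tilde{\mathbf r}$, set

$$
\mathbf g=\mathbf r(P)-\tilde{\mathbf r},\qquad W_{ii'}=\sum_j\frac{P_{ij}P_{i'j}}{c(P)_j},\qquad F(\rho)=D-\rho W,
$$

where $D$ is the diagonal matrix with diagonal $\mathbf r(P)$. The matrix $W$ is positive semidefinite, $F(1)$ is the graph Laplacian with weights $W_{ii'}$, and $F(\rho)=(1-\rho)D+\rho F(1)$.

A truncated Newton direction is a vector $\mathbf d$ satisfying the *forcing condition*

$$
\|F(1)\mathbf d+\mathbf g\|_1\le\eta\|\mathbf g\|_1. \tag{1}
$$

The routine NewtonSolve (KFJ, Alg. 2 and Thm. 3.2) first tests $\mathbf d=-D^{-1}\mathbf g$. It then tries the discounts $\rho=1-4^{-\ell}$, $\ell=0,1,\dots$, until (1) holds. For each discount it runs conjugate gradients (CG) from zero, with the Jacobi preconditioner $\operatorname{diag}F(\rho)$, until

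$$
\|F(\rho)\mathbf d+\mathbf g\|_1\le\tfrac{\eta}{4}\|\mathbf g\|_1. \tag{2}
$$

Each CG iteration costs $\Theta(n^2)$ operations. With preconditioner $M$, the $k$-th iterate of any Krylov method started from zero lies in

$$
\mathcal K_k(\rho,M)=\operatorname{span}\{(M^{-1}F(\rho))^jM^{-1}\mathbf g:\ 0\le j<k\}.
$$

We call $M=D$ the Sinkhorn preconditioner.

**Related Work.** Lower bounds for linear systems through Chebyshev approximation go back to Nemirovski and Yudin (1983). Dereziński et al. (2026) and Shamir (2026) give sharp versions for randomized matrix–vector algorithms. These results cover more algorithms than ours, but their adversary chooses the linear system directly. Here the system must be generated by the solver, from a bounded cost and at $\gamma$ as small as a constant times $\log n$.

For matrix scaling, He (2026) proves $\Omega(n)$ iteration bounds for Sinkhorn iteration and for methods with bounded updates, including box-constrained Newton. That family has potentials of size $\Theta(n)$, the target error is $n^{-2}$, and the bounds count outer iterations. Our bound holds at fixed target error and counts the work inside a single step.

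Newton steps computed by CG were used for entropic OT by Brauer et al. (2017). Chhaibi et al. (2025) treat its exponentially slow modes separately. The effect of isolated small eigenvalues on CG was studied by Jennings (1977) and by Axelsson and Lindskog (1986), whose polynomial argument we use for the upper bound. That bound also uses a covering at a scale set by the temperature, as in Stromme (2023), and the change of variables of Minty (1962), which Carlier et al. (2023) applied to entropic OT. We know of no earlier superquadratic lower bound for MDOT–TNT at fixed error.

### 2.2 The Annealing Loop

MDOT–TNT (KFJ, Algs. 1 and 4) visits inverse temperatures $\gamma_1<\gamma_2<\cdots$, from $\min(\gamma_{\rm i},\gamma_{\rm f})$ to $\gamma_{\rm f}$. Put $\gamma_0=0$ and $\Delta_t=\gamma_t-\gamma_{t-1}$. For a parameter $p\ge1$, stage $t$ has tolerance and row target

$$
\varepsilon_t=\frac{\min(H(\mathbf r),H(\mathbf c))}{2\gamma_t^{\,p}},\qquad \tilde{\mathbf r}_t=(1-\omega_t)\mathbf r+\frac{\omega_t}{n}\mathbf 1 .
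$$

KFJ take $\omega_t$ between $\varepsilon_t/2$ and $\varepsilon_t$. We cap it at $1$, so that $\tilde{\mathbf r}_t$ is always a mixture. The column target is smoothed in the same way with a smaller weight.

Starting from $\hat{\mathbf u}_1=\mathbf u_0=\log\tilde{\mathbf r}_1$, stage $t$ proceeds as follows.

1. Set $\mathbf u=\hat{\mathbf u}_t$.
2. While $\|\mathbf g\|_1>\varepsilon_t$: run Sinkhorn iterations as long as $\chi^2(\tilde{\mathbf r}_t|\mathbf r(P))>\varepsilon_t^{2/5}$, call NewtonSolve with $\eta=\max(\|\mathbf g\|_1,\ 0.8\varepsilon_t/\|\mathbf g\|_1)$, and update $\mathbf u$ by line search.
3. Set $\mathbf u_t=\mathbf u+\log\tilde{\mathbf r}_t-\log\mathbf r(P)$.
4. Set $\hat{\mathbf u}_{t+1}=\mathbf u_t+(\Delta_{t+1}/\Delta_t)(\mathbf u_t-\mathbf u_{t-1})$.

The default schedule doubles $\gamma_t$. The adaptive rule of KFJ slows it down only in response to a poor Newton step, so the schedule is predetermined until the first Newton step. Only this part of the schedule matters for our lower bounds.

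## 3 Sharp Bounds on the Cost of a Newton Direction

Sec. 3.1 describes the hard instances. Sec. 3.2 states the lower bound and deduces cubic running time. Sec. 3.3 gives the matching upper bound and the improved discount schedule. The longer proofs are in the Appendix.

### 3.1 Two Cycles with a Small Imbalance

Let $N\ge4$ be even and let $n=2N$. Index both rows and columns by pairs $(i,\sigma)\in\mathbb Z_N\times\{\pm1\}$, and call $\sigma$ the *side*.

**Definition 3.1 (Two-cycle costs).** A cost $C$ is a *two-cycle cost with step $b$* if its entries between opposite sides are at least $1/2$ and $C_{(i,\sigma),(j,\sigma)}=B_{ij}$, where

$$
B_{ii}=0,\qquad B_{i,i\pm1}=b,\qquad B_{ij}\ge2b\ \text{ otherwise}.
$$

It is *circulant* if, in addition, $B_{ij}$ depends only on $i-j$ and $C_{(i,\sigma),(j,-\sigma)}=B_{ij}+1/2$.

Let $\boldsymbol\sigma\in\{\pm1\}^n$ list the sides, and let $f_{(i,\sigma)}=\mathbb 1[i=0]-1/N$. Given $\gamma$ and a ratio $q\in(1,2]$, define

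$$
w=e^{-\gamma b},\quad \tau=\sqrt w,\quad \delta=\frac{\sqrt q\,\log n}{2\gamma^p},\qquad
\mathbf r=\frac{\mathbf 1+\delta\boldsymbol\sigma+\tau\mathbf f}{n},\quad \mathbf c=\frac{\mathbf 1}{n}. \tag{3}
$$

The imbalance $\delta$ stays below the tolerance until the schedule reaches $\gamma$. At that point it makes up almost all of the gradient, and it lies along a nearly null direction of $F(1)$. A polynomial that reduces this component must be extremely steep near the origin.

The perturbation $\tau\mathbf f$ is far below the tolerance, but it excites every frequency of the cycles. The corresponding eigenvalues are close to Chebyshev nodes. A steep polynomial of low degree is enormous at one of these nodes, so it amplifies the perturbation beyond the size of the original gradient.

### 3.2 Stagnation of Krylov Methods

**Theorem 3.2 (Lower bound along the annealing trajectory).** *Fix $p\ge1$ and $q\in(1,2]$. There is a constant $K=K(p,q)$ with the following property. Suppose the schedule begins with $1\le\gamma_1<\dots<\gamma_T=\gamma$, where $\gamma_{t+1}\ge q\gamma_t$ for $t<T$. Let $C$ be a two-cycle cost, circulant if $T>1$, such that*

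$$
K\log(n\gamma)\le\gamma b\le\gamma/20. \tag{4}
$$

*With the marginals (3), MDOT–TNT first calls NewtonSolve in stage $T$, with $\|\mathbf g\|_1\le2\varepsilon_T$ and $\eta\le0.8$. The following hold for this call.*

*(a) If $e^{-\gamma/4}\le1-\rho\le1$ and $\|F(\rho)\mathbf d+\mathbf g\|_1\le\|\mathbf g\|_1$, then $\|F(1)\mathbf d+\mathbf g\|_1\ge0.99\|\mathbf g\|_1$.*

*(b) If $0\le1-\rho\le e^{-\gamma/10}$ and $M\in\{I,D,\operatorname{diag}F(\rho)\}$, then every $\mathbf d\in\mathcal K_{n/4}(\rho,M)$ satisfies $\|F(\rho)\mathbf d+\mathbf g\|_1\ge0.99\|\mathbf g\|_1$.*

*(c) NewtonSolve performs more than $n\gamma/40$ CG iterations.*

Parts (a) and (b) also apply to modifications of NewtonSolve. Under any discount schedule, (a) forces the accepted solve to have $1-\rho<e^{-\gamma/4}$. By (b), that solve takes more than $n/4$ iterations from zero.

Moreover, $\mathcal K_{n/4}(1,D)$ contains every vector obtainable from $D^{-1}\mathbf g$ by linear combinations and fewer than $n/4$ products with $D^{-1}W$. With the Sinkhorn preconditioner, (b) therefore also covers restarts, momentum and warm starts across discounts. Relaxing the forcing term to any $\eta<0.99$ does not help.

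**Corollary 3.3 (Cubic time at fixed error).** *For each $p\ge1$ there is $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, let $n\ge8$ be divisible by $4$, and let $\gamma_{\rm i}\ge1$. Run MDOT–TNT with the default schedule and $\gamma_{\rm f}=2\varepsilon^{-1}\log n$, for which KFJ guarantee error at most $\varepsilon$. On some metric cost and some marginals, it performs $\Omega(n^3\varepsilon^{-1}\log n)$ operations.*

*Proof.* Take $q=2$ and the circulant cost with $B_{ij}=\frac1{20}\min(2,|i-j|_N)$, where $|\cdot|_N$ is cyclic distance. This cost is a metric and has step $b=1/20$. Let $T$ be the last stage with $\gamma_T=2^{T-1}\gamma_1$. Then $\gamma=\gamma_T\ge\varepsilon^{-1}\log n$, so (4) holds if $\varepsilon_0$ is small. Apply Thm. 3.2(c). ∎

This restricts the possible answers to KFJ's question on global rates. A variant that keeps the annealing loop, and enforces (1) with one of the solvers above, has no $\widetilde O(n^2\,\mathrm{poly}(1/\varepsilon))$ guarantee. Its line search and its later steps are irrelevant, because the cost is incurred before the first step is taken.

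### 3.3 Removing the Spectral Gap

We say that $C$ has *dimension $d$ and order $s\in\{1,2\}$* if $C_{ij}=C_j(x_i)$ for points $x_i\in[0,1]^d$ and $L$-Lipschitz functions $C_j$ on $[0,1]^d$. For $s=2$, the gradients $\nabla C_j$ must also be $L$-Lipschitz. We treat $d$ and $L\ge1$ as constants. The $L_1$ and $L_2^2$ costs on the cube have orders $1$ and $2$, respectively.

**Theorem 3.4 (Gap-free cost of NewtonSolve).** *Let $\gamma\ge1$, let $\mathbf u$ be arbitrary, and put $\Lambda=1-\log\big(\min(\eta,1)\min_iD_{ii}\big)$.*

*(a) NewtonSolve tries $O(\gamma+\Lambda)$ discounts and spends at most $n$ CG iterations on each.*

*(b) If $C$ has dimension $d$ and order $s\le d$, it spends $O(\gamma^{d/s}+\gamma\log\gamma+\Lambda)$ iterations on each.*

*(c) If the discount update is replaced by $1-\rho\leftarrow(1-\rho)^2/4$, only $O(\log(\gamma+\Lambda))$ discounts are tried, with the same bounds for each.*

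Inside MDOT–TNT, $\Lambda=O(1+\log(n/\varepsilon_t))$. Indeed, every call has $\varepsilon_t<2$, $\eta\ge\sqrt{0.8\varepsilon_t}$ and $\chi^2(\tilde{\mathbf r}_t|\mathbf r(P))\le2$. The last inequality gives $D_{ii}\ge\tilde r_{t,i}^2/3\ge\varepsilon_t^2/(12n^2)$. In particular, Thm. 3.2(c) is sharp up to a constant factor.

## 4 Geometric Costs

Two-cycle costs with many points exist in every fixed dimension. This makes Thm. 3.4(b) sharp as well.

**Corollary 4.1 (Lower bounds in fixed dimension).** *Fix $d\ge1$, $s\in\{1,2\}$, $p$ and $q$. For all sufficiently large $\gamma$, there are costs of dimension $d$ and order $s$, with $n=\Theta((\gamma/\log\gamma)^{d/s})$, to which Thm. 3.2 applies in each of the following settings.*

*(i) Any schedule allowed in Thm. 3.2. The points lie on two copies of the $d$-torus. The cost is a periodic $L_1$ distance for $s=1$, and a squared Euclidean distance in $\mathbb R^{2d+1}$ for $s=2$.*

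*(ii) No annealing ($T=1$) and $d\ge2$. The points lie on a regular grid in $[0,1]^d$, and the cost is $\|x-y\|_s^s/d$.*

*In both settings, the first Newton direction takes $\widetilde\Omega(\gamma^{1+d/s})$ CG iterations.*

| Cost | NewtonSolve | Best discount schedule |
|---|---|---|
| Arbitrary, $\gamma/\log n$ at least a large constant | $\Theta(n\gamma)$ | $\widetilde\Theta(n)$ |
| Dimension $d\ge1$, order 1 | $\widetilde\Theta(\gamma^{1+d})$ | $\widetilde\Theta(\gamma^{d})$ |
| Dimension $d\ge2$, order 2 | $\widetilde\Theta(\gamma^{1+d/2})$ | $\widetilde\Theta(\gamma^{d/2})$ |

*Table 1: Worst-case CG iterations for one Newton direction during a run of MDOT–TNT. The upper bounds assume $\log(n/\varepsilon_t)=O(\gamma)$, which the hard instances satisfy. In the last two rows, $L$ is a sufficiently large constant and the worst case is also taken over $n$.*

The benchmarks of KFJ use pixel positions ($d=2$) and colors ($d=3$). For the $L_1$ and $L_2^2$ costs, the exponents for NewtonSolve are $3$ and $2$ on pixels, and $4$ and $5/2$ on colors. Under full annealing, two circles in the color cube with the $L_2^2$ cost already force $\widetilde\Omega(\gamma^{3/2})$ iterations, by (i) with $d=1$. These bounds are consistent with the theorems of KFJ. They show that the speed observed on the benchmarks depends on properties of the data.

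## 5 Conclusion

We determined the worst-case cost of a Newton direction in MDOT–TNT, up to a constant for general costs and up to logarithms in fixed dimension. The spectral gap in the existing analysis can be replaced by a power of $\gamma$, but the exponent must grow with the dimension. A small gradient does not prevent this: in our examples the gradient is within twice the tolerance and lies almost entirely along a nearly null direction.

Natural ways around the lower bound are to abandon (1) after a fixed budget of iterations, or to use a stronger preconditioner, such as a Laplacian solver (Spielman and Teng, 2014). Three questions remain open here. We do not bound the number of Newton steps. We do not know whether the exponents of Cor. 4.1(ii) persist on the cube under annealing from a constant $\gamma_{\rm i}$. Finally, our instances use the fact that earlier stages stop at their prescribed tolerance, so a solver that completes them exactly would need a different construction.

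## A Appendix: Proofs

### A.1 Additional Notation

In Sec. A.2, implied constants depend only on $p$ and $q$. A term $o(1)$ tends to zero as $K\to\infty$, uniformly in all other data. By (3) and (4),

$$
w\le(n\gamma)^{-K},\qquad e^{-\gamma/10}\le w^2,\qquad \gamma^{-p}\le\delta=o(1).
$$

Hence, for fixed $a>0$, the product of $w^a$ or $e^{-a\gamma}$ with any fixed polynomial in $n,\gamma,1/\delta$ is $o(1)$. Since $0\le\log n-H(\mathbf r)\le(\delta+\tau)^2$, we also have

$$
\varepsilon_t=(1+o(1))\,q^{-1/2}\delta\,(\gamma/\gamma_t)^p. \tag{5}
$$

Adding a constant to $\mathbf u$ does not change $P$, so we use the seminorm $\|\mathbf u\|_\circ=\min_a\|\mathbf u-a\mathbf 1\|_\infty$. Finally, let $Q=q/(q-1)$, so that $\gamma_t/\Delta_t\le Q$.

### A.2 Proof of Thm. 3.2

Let $\Phi_t(\mathbf u)=\log\mathbf r(P)$ at inverse temperature $\gamma_t$. Replacing $\mathbf u$ by $\mathbf u'$ changes each $\log P_{ij}$ by at most $2\|\mathbf u-\mathbf u'\|_\circ$, so

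$$
\|\Phi_t(\mathbf u)-\Phi_t(\mathbf u')\|_\infty\le2\|\mathbf u-\mathbf u'\|_\circ. \tag{6}
$$

Consider the annealing loop with step 2 deleted. Stage $t$ then adds the correction $\mathbf k_t=\log\tilde{\mathbf r}_t-\Phi_t(\hat{\mathbf u}_t)$. This changes the extrapolation slope by $\mathbf k_t/\Delta_t$, and therefore

$$
\hat{\mathbf u}_t=\mathbf u_0+\sum_{j<t}(\gamma_t-\gamma_{j-1})\frac{\mathbf k_j}{\Delta_j}. \tag{7}
$$

**Lemma A.1 (Warm starts).** *For $t\le T$ there are scalars $x_t$ such that the sequence (7) satisfies*

$$
|x_t|\le\gamma_t/16,\qquad\|\hat{\mathbf u}_t-x_t\boldsymbol\sigma\|_\circ\le w^{1/3}.
$$

*For $t<T$, the gradient at $\hat{\mathbf u}_t$ has $L_1$ norm below $\varepsilon_t$. Consequently, (7) gives the actual warm starts of MDOT–TNT for all $t\le T$.*

*Proof.* Put $\delta_t=(1-\omega_t)\delta\in[0,\delta]$. For $|y|<1$, the vectors $\log(\mathbf 1+y\boldsymbol\sigma)$ and $(\operatorname{artanh}y)\boldsymbol\sigma$ differ by a constant. Hence

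$$
\|\log\tilde{\mathbf r}_t-(\operatorname{artanh}\delta_t)\boldsymbol\sigma\|_\circ\le2\tau. \tag{8}
$$

Taking $x_1=\operatorname{artanh}\delta_1$ settles the case $T=1$. Assume from now on that $C$ is circulant.

*A scalar recursion.* At $\mathbf u=x\boldsymbol\sigma$, the matrix $nP$ is the tensor product of a doubly stochastic $N\times N$ matrix and a column-stochastic $2\times2$ matrix. Writing $\kappa=e^{-\gamma_t/2}$, we get $n\mathbf r(P)=\mathbf 1+y_t(x)\boldsymbol\sigma$, where

$$
y_t(x)=\frac{\kappa e^{2x}}{1+\kappa e^{2x}}-\frac{\kappa e^{-2x}}{1+\kappa e^{-2x}},\qquad |y_t(x)|\le4|x|e^{2|x|-\gamma_t/2}.
$$

Define the scalar analogue of (7) by

$$
\bar k_t=\operatorname{artanh}\delta_t-\operatorname{artanh}y_t(x_t),\qquad x_t=x_1+\sum_{j<t}(\gamma_t-\gamma_{j-1})\frac{\bar k_j}{\Delta_j}.
$$

Let $Y_t=2\delta+\sum_{j\le t}|\bar k_j|/\Delta_j$, so that $|x_t|\le\gamma_tY_{t-1}$. If $Y_{t-1}\le1/16$, then

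$$
|y_t(x_t)|\le4\gamma_te^{-\gamma_t/4}Y_{t-1}\le3/8. \tag{9}
$$

Since $|\operatorname{artanh}y|\le2|y|$ in this range,

$$
Y_t\le(1+8Qe^{-\gamma_t/4})Y_{t-1}+2Q\delta/\gamma_t .
$$

As $\gamma_t\ge q^{t-1}$, both $\sum_te^{-\gamma_t/4}$ and $\sum_t1/\gamma_t$ are $O(1)$. Induction gives $Y_t=O(\delta)\le1/16$ for all $t\le T$. In particular, $|x_t|\le\gamma_t/16$.

*The perturbation.* Let $E_t=2\tau+\sum_{j\le t}\|\mathbf k_j-\bar k_j\boldsymbol\sigma\|_\circ/\Delta_j$. By (7) and (8), $\|\hat{\mathbf u}_t-x_t\boldsymbol\sigma\|_\circ\le\gamma_tE_{t-1}$. By (6) and (8),

$$
\|\mathbf k_t-\bar k_t\boldsymbol\sigma\|_\circ\le2\tau+2\gamma_tE_{t-1}\le3\gamma_tE_{t-1}.
$$

Thus $E_t\le(1+3Q)E_{t-1}$. Since $T-1\le\log_q\gamma$, for large $K$ we obtain

$$
\|\hat{\mathbf u}_t-x_t\boldsymbol\sigma\|_\circ\le2\sqrt w\,\gamma^{1+\log_q(1+3Q)}\le w^{1/3}.
$$

*The stopping test.* By (6) and (9), the gradient at $\hat{\mathbf u}_t$ satisfies

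$$
\|\mathbf g\|_1\le\delta+|y_t(x_t)|+O(w^{1/3})\le\delta\big(1+o(1)+O(\gamma_te^{-\gamma_t/4})\big).
$$

For $t<T$ we have $\gamma_t/\gamma\le1/q$. Using (5) and $p\ge1$,

$$
\|\mathbf g\|_1/\varepsilon_t\le q^{-1/2}+o(1)+O(\gamma_t^2e^{-\gamma_t/4}/\gamma)=q^{-1/2}+o(1)<1 .
$$

So step 2 is skipped in every stage before $T$. ∎

Let $\mathcal L$ be the Laplacian of two disjoint $N$-cycles with unit weights, and put $\xi=w^{2/3}$. It is essential below that $\xi$ is much smaller than $\tau$.

**Lemma A.2 (The Newton system in stage $T$).** *At $\mathbf u=\hat{\mathbf u}_T$,*

$$
\|nD-I\|_2=O(w),\qquad \Big\|\frac{n}{2w}F(1)-\mathcal L\Big\|_2=O(\xi),\qquad \|F(1)\boldsymbol\sigma\|_1\le e^{-\gamma/3}, \tag{10}
$$

$$
\|n\mathbf g+(1-\omega_T)(\delta\boldsymbol\sigma+\tau\mathbf f)\|_\infty=O(w). \tag{11}
$$

*Proof.* Up to a constant, $\mathbf u=x_T\boldsymbol\sigma+\mathbf z$ with $\|\mathbf z\|_\infty\le w^{1/3}$. The matrix $X=nP$ is column-stochastic, and $X_{\alpha\beta}/X_{\beta\beta}=\exp(u_\alpha-u_\beta-\gamma C_{\alpha\beta})$. For $\alpha\ne\beta$, this ratio is:

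- equal to $we^{z_\alpha-z_\beta}$ for neighbors on a cycle;
- at most $2w^2$ for other pairs on the same side;
- at most $2e^{-3\gamma/8}\le2w^2$ for pairs on opposite sides.

Hence $X_{\beta\beta}=1-O(w)$, and each row of $X$ sums to $1+O(w)$. This proves the first bound in (10), and also (11).

Next, $nW=XX^\top$. Its off-diagonal entries are $O(w^2)$ except between neighbors, where

$$
nW_{\alpha\beta}=2w\cosh(z_\alpha-z_\beta)+O(w^2)=2w(1+O(\xi)).
$$

Both $F(1)$ and $\mathcal L$ have zero row sums. The symmetric matrix $\frac n{2w}F(1)-\mathcal L$ therefore has absolute row sums $O(\xi+nw)=O(\xi)$, which proves the second bound.

Finally, $W_{\alpha\beta}\le2e^{-3\gamma/8}$ for opposite sides. Thus $\|F(1)\boldsymbol\sigma\|_1\le2n^2e^{-3\gamma/8}\le e^{-\gamma/3}$. ∎

**Lemma A.3 (Polynomials at the cycle eigenvalues).** *Let $\nu_m=2-2\cos(2\pi m/N)$ for $0\le m\le N/2$. Let $R$ be a polynomial of degree $k\le N/2$, and let $S=\max_{[0,4]}|R|$. Then*

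$$
S\le n\max_m|R(\nu_m)|,\qquad |R'(x)|\le n^2S\quad\text{for }x\in[0,4+n^{-2}].
$$

*Proof.* Write $R(2-2\cos\vartheta)=\sum_{j=0}^{N/2}a_j\cos j\vartheta$. These cosines are orthogonal on the $N$ angles $2\pi m/N$, $m\in\mathbb Z_N$, and each has mean square at least $1/2$ there. Hence $|a_j|\le2\max_m|R(\nu_m)|$. The first claim follows because $N+2\le n$.

Markov's inequality states that a polynomial of degree at most $k$, bounded by $S$ on $[0,4]$, has derivative bounded by $k^2S/2$ there. Iterating gives $|R^{(j)}|\le(k^2/2)^jS$ on $[0,4]$. Taylor expansion at $4$ then gives $|R'|\le\frac{k^2}{2}e^{k^2/(2n^2)}S\le n^2S$ on the larger interval. ∎

*Proof of Thm. 3.2.* Since $\omega_T\le\varepsilon_T=o(1)$, Lemma A.2 gives

$$
\|\mathbf g\|_1=(1+o(1))\delta,\qquad|\langle\boldsymbol\sigma,\mathbf g\rangle|=(1+o(1))\delta, \tag{12}
$$

and $\chi^2(\tilde{\mathbf r}_T|\mathbf r(P))=(1+o(1))\delta^2$. By (5), $\varepsilon_T<\|\mathbf g\|_1\le2\varepsilon_T$, and the $\chi^2$ divergence is below $\varepsilon_T^{2/5}$. So stage $T$ enters step 2, performs no Sinkhorn iteration, and calls NewtonSolve with $\eta\le0.8$. By Lemma A.1, this is the first call. Write $\theta=1-\rho$.

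**(a)** We have $F(\rho)\succeq\theta D\succeq\frac{\theta}{2n}I$ and $\|F(\rho)\mathbf d\|_1\le2\|\mathbf g\|_1$. Hence $\|\mathbf d\|_\infty\le4ne^{\gamma/4}\|\mathbf g\|_1$. By (10),

$$
|\langle\boldsymbol\sigma,F(1)\mathbf d\rangle|\le4ne^{-\gamma/12}\|\mathbf g\|_1=o(\delta).
$$

With (12), this gives $\|F(1)\mathbf d+\mathbf g\|_1\ge|\langle\boldsymbol\sigma,F(1)\mathbf d+\mathbf g\rangle|\ge(1-o(1))\|\mathbf g\|_1$.

**(b)** Here $\theta\le w^2$, so (10) gives $\|\frac n{2w}F(\rho)-\mathcal L\|_2=O(\xi)$. Scaling $M$ does not change the Krylov space, and $\operatorname{diag}\mathcal L=2I$. In all three cases we may therefore assume $\|M-I\|_2=O(\xi)$. Set

$$
A=\frac n{2w}M^{-1/2}F(\rho)M^{-1/2},\qquad\mathbf h=nM^{-1/2}\mathbf g .
$$

Then $A\succeq0$ and $\|A-\mathcal L\|_2=O(\xi)$, so the spectrum of $A$ lies in $[0,4+n^{-2}]$. Also $\|\mathbf h\|_2\le\sqrt n$, and by (11),

$$
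\|\mathbf h+(1-\omega_T)(\delta\boldsymbol\sigma+\tau\mathbf f)\|_\infty=O(\xi). \tag{13}
$$

For $\mathbf d\in\mathcal K_{n/4}(\rho,M)$, the residual has the form

$$
\mathbf e=F(\rho)\mathbf d+\mathbf g=n^{-1}M^{1/2}R(A)\mathbf h,\qquad R(0)=1,\quad\deg R\le N/2 .
$$

We may assume $\|\mathbf e\|_1\le\|\mathbf g\|_1$, since otherwise there is nothing to prove. Then $\|R(A)\mathbf h\|_2\le n$.

*Every frequency is present in $\mathbf h$.* The distinct eigenvalues of $\mathcal L$ are the $\nu_m$, and they are at least $4\sin^2(\pi/N)\ge16/N^2$ apart. Fix $1\le m\le N/2$. Let $\Pi^0_m$ be the spectral projector of $\mathcal L$ at $\nu_m$. Let $\Pi_m$ be the spectral projector of $A$ for its eigenvalues within $8/N^2$ of $\nu_m$. By Weyl's inequality, these eigenvalues are in fact within $O(\xi)$ of $\nu_m$. Integrating the resolvent identity around the circle of radius $8/N^2$ gives $\|\Pi_m-\Pi_m^0\|_2=O(n^2\xi)$.

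The vector with entries $\cos(2\pi mi/N)$ on both sides lies in the range of $\Pi_m^0$. It has norm at most $\sqrt n$, is orthogonal to $\boldsymbol\sigma$, and has inner product $2$ with $\mathbf f$. By (13) and $\xi/\tau=w^{1/6}$,

$$
\|\Pi_m\mathbf h\|_2\ge(2-o(1))\frac{\tau}{\sqrt n}-O(n^{5/2}\xi)\ge\frac{\tau}{\sqrt n}.
$$

*The polynomial is bounded.* Since $\|R(A)\Pi_m\mathbf h\|_2\le n$, some eigenvalue $\nu_m'=\nu_m+O(\xi)$ of $A$ satisfies $|R(\nu'_m)|\le n^{3/2}/\tau$. For $m=0$ we have $R(\nu_0)=1$. The two parts of Lemma A.3 now give

$$
S\le n\big(n^{3/2}/\tau+O(n^2\xi)S\big),\qquad\text{so}\qquad S\le2n^{5/2}/\tau .
$$

*The imbalance is not reduced.* By Lemma A.3, $|R(\nu)-1|\le n^2S\nu$ for every eigenvalue $\nu$ of $A$. Put $\mathbf y=M^{1/2}\boldsymbol\sigma$. By (10),

$$
\|A\mathbf y\|_2\le\frac nw\|F(\rho)\boldsymbol\sigma\|_1\le\frac nw(\theta+e^{-\gamma/3})\le2nw .
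$$

It follows that

$$
|\langle\boldsymbol\sigma,\mathbf e-\mathbf g\rangle|=\frac1n|\langle(R(A)-I)\mathbf y,\mathbf h\rangle|\le nS\,\|A\mathbf y\|_2\|\mathbf h\|_2\le4n^5\sqrt w=o(\delta).
$$

By (12), $\|\mathbf e\|_1\ge|\langle\boldsymbol\sigma,\mathbf e\rangle|\ge(1-o(1))\|\mathbf g\|_1$.

**(c)** The initial direction solves the system with $\rho=0$, so it fails (1) by (a). Also by (a), the direction found at level $\ell$ fails (1) whenever $4^{-\ell}\ge e^{-\gamma/4}$. Thus every level $\ell\le1+\gamma/(4\log4)$ is executed.

By (b), every level $\ell\ge\gamma/(10\log4)$ needs more than $n/4$ iterations to reach (2). At least $0.15\gamma/\log4>\gamma/10$ integers satisfy both inequalities. ∎

### A.3 Proof of Thm. 3.4

Let $0=\mu_0\le\mu_1\le\dots\le\mu_{n-1}$ be the eigenvalues of $D^{-1/2}F(1)D^{-1/2}$. We first bound them from below by a covering argument.

**Lemma A.4 (Small eigenvalues).** *For every $\mathbf u$, we have $\mu_1\ge e^{-\gamma}$. If $C$ has dimension $d$ and order $s$, then $\log(1/\mu_j)\le\Gamma j^{-s/d}$ for $j\ge1$, where $\Gamma=8dL\gamma$.*

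*Proof.* Write $D_i=D_{ii}$, and define the overlap of two rows by $V_{ii'}=\sum_l\sqrt{P_{il}P_{i'l}/(D_iD_{i'})}$. Suppose the rows are partitioned into at most $j$ groups, with $V_{ii'}^2\ge a$ within each group. We claim that $\mu_j\ge a$.

For a group $G$, put $P_{Gl}=\sum_{i\in G}P_{il}$ and $D_G=\sum_{i\in G}D_i$. We have $\mathbf z^\top F(1)\mathbf z=\min_{\mathbf y}\sum_{i,l}P_{il}(z_i-y_l)^2$. Minimizing separately for each group gives

$$
\mathbf z^\top F(1)\mathbf z\ge\frac12\sum_G\sum_{i,i'\in G}(z_i-z_{i'})^2\sum_l\frac{P_{il}P_{i'l}}{P_{Gl}} .
$$

By Cauchy–Schwarz, the innermost sum is at least $aD_iD_{i'}/D_G$. If $\sum_{i\in G}D_iz_i=0$ for every $G$, the right side is therefore at least $a\,\mathbf z^\top D\mathbf z$. These are at most $j$ linear constraints, so the claim follows from the min–max principle.

To estimate the overlaps, let $Z_i=\sum_le^{v_l-\gamma C_{il}}$. Then

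$$
V_{ii'}=\frac{\sum_le^{v_l-\gamma(C_{il}+C_{i'l})/2}}{\sqrt{Z_iZ_{i'}}}\ge\exp\Big(-\frac\gamma2\max_l|C_{il}-C_{i'l}|\Big). \tag{14}
$$

Using a single group gives $\mu_1\ge e^{-\gamma}$.

Now let $m=\lfloor j^{1/d}\rfloor$. For $s=1$, group the points $x_i$ by $m^d$ subcubes of side $1/m$. By (14), $-\log V_{ii'}^2\le\sqrt dL\gamma/m$ within each group.

For $s=2$, consider the convex function

$$
\psi(x)=\log\sum_l\exp\big(v_l+\gamma L\|x\|_2^2/2-\gamma C_l(x)\big).
$$

Let $\bar x$ be the midpoint of $x_i$ and $x_{i'}$. Then $(C_{il}+C_{i'l})/2\le C_l(\bar x)+L\|x_i-x_{i'}\|_2^2/8$. Substituting this in the equality in (14), and then using convexity,

$$
-\log V_{ii'}\le\frac{\psi(x_i)+\psi(x_{i'})}2-\psi(\bar x)\le\frac14\langle\nabla\psi(x_i)-\nabla\psi(x_{i'}),x_i-x_{i'}\rangle .
$$

Define Minty's coordinates $\zeta_i=x_i+\nabla\psi(x_i)/(\gamma L)$. They lie in $[-1,3]^d$, because $\zeta_i-2x_i$ is an average of the vectors $-\nabla C_l(x_i)/L$. The inequality $4\langle y,y'\rangle\le\|y+y'\|_2^2$ gives

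$$
-\log V_{ii'}^2\le\gamma L\|\zeta_i-\zeta_{i'}\|_2^2/8 .
$$

Grouping the $\zeta_i$ by $m^d$ subcubes of side $4/m$ bounds this by $2dL\gamma/m^2$.

In both cases, $m\ge j^{1/d}/2$ completes the proof. ∎

*Proof of Thm. 3.4.* Write $\theta=1-\rho$, $D_{\min}=\min_iD_{ii}$ and $\mathbf e=F(\rho)\mathbf d+\mathbf g$. Since $\operatorname{tr}D=1$, every vector satisfies $\|\mathbf z\|_1\le\|D^{-1/2}\mathbf z\|_2$.

*Number of discounts.* We follow the proof of Thm. 3.1 of KFJ. Since $F(1)=F(\rho)-\theta W$,

$$
F(1)\mathbf d+\mathbf g=\mathbf e-\theta WF(\rho)^{-1}\mathbf e+\theta WF(\rho)^{-1}\mathbf g .
$$

The matrix $\theta WF(\rho)^{-1}=\theta\sum_{l\ge0}\rho^l(WD^{-1})^{l+1}$ is column-stochastic. Moreover, $D^{-1/2}\mathbf g$ is orthogonal to $D^{1/2}\mathbf 1$, so

$$
\|D^{-1/2}WF(\rho)^{-1}\mathbf g\|_2\le\|D^{-1/2}\mathbf g\|_2/\mu_1 .
$$

With Lemma A.4, these facts give

$$
\|F(1)\mathbf d+\mathbf g\|_1\le2\|\mathbf e\|_1+\theta e^\gamma D_{\min}^{-1/2}\|\mathbf g\|_1 .
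$$

Thus (2) implies (1) once $\theta\le\frac\eta2e^{-\gamma}D_{\min}^{1/2}$. The original update reaches this threshold after $O(\gamma+\Lambda)$ discounts, and the update in (c) after $O(\log(\gamma+\Lambda))$. Under either update, every discount tried has $\log(1/\theta)=O(\gamma+\Lambda)$. CG solves a positive definite system exactly within $n$ iterations, which proves (a).

*Iterations per discount.* Let $M=\operatorname{diag}F(\rho)$, and let $a_0\le\dots\le a_{n-1}$ be the eigenvalues of $M^{-1/2}F(\rho)M^{-1/2}$. Diagonal dominance gives $a_j\le2$. From $M\preceq D$, $F(\rho)\succeq\theta D$ and $F(\rho)\succeq F(1)$, we get $a_0\ge\theta$ and $a_j\ge\mu_j$.

The $k$-th CG iterate minimizes $\mathbf e^\top F(\rho)^{-1}\mathbf e$ over $\mathcal K_k(\rho,M)$. Since $\theta D\preceq F(\rho)\preceq D$, every polynomial $R$ with $R(0)=1$ and $\deg R\le k$ gives the bound

$$
\|\mathbf e\|_1\le(\theta D_{\min})^{-1/2}\max_j|R(a_j)|\,\|\mathbf g\|_1 . \tag{15}
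$$

Let $J=\lceil\Gamma^{d/s}\rceil$. If $J\ge n$, the bound of $n$ iterations suffices. Otherwise $a_j\ge1/e$ for $j\ge J$, and we take

$$
R(x)=(1-x/2)^{k-J}\prod_{j<J}(1-x/a_j).
$$

On $[0,2]$ we have $|1-x/a_j|\le2/a_j$. Hence, by Lemma A.4,

$$
\log\max_j|R(a_j)|\le J\log2+\log\frac1\theta+\Gamma\sum_{1\le j<J}j^{-s/d}-\frac{k-J}{2e}.
$$

The third term is $O(\Gamma^{d/s})$ if $d>s$, and $O(\Gamma\log\Gamma)$ if $d=s$. By (15), condition (2) holds for some $k=O(\gamma^{d/s}+\gamma\log\gamma+\Lambda)$. This proves (b) and (c). ∎

### A.4 Proof of Cor. 4.1

In each setting we construct, for every even $m\ge2$, a two-cycle cost with $n=\Theta(m^d)$ and $b=\Theta(m^{-s})$. We then let $m$ be the largest even integer below $c_0(\gamma/\log\gamma)^{1/s}$. For a small constant $c_0$ and all large $\gamma$, condition (4) holds and Thm. 3.2 applies.

**(i)** Let $\varphi(t)=2\operatorname{dist}(t,\mathbb Z)$ if $s=1$, and $\varphi(t)=\sin^2(\pi t)$ if $s=2$. Both functions are even, $1$-periodic and increasing on $[0,1/2]$. Both satisfy $\varphi(2t)\ge2\varphi(t)$ on $[0,1/4]$.

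Fix a power of two $m_0\ge4d$, and define the circulant cost by

$$
N=m_0m^d,\qquad a_k=\frac1{m_0m^k}\quad(1\le k\le d),\qquad B_{ij}=\frac1{2d}\sum_{k=1}^d\varphi\big((i-j)a_k\big).
$$

Then $B_{ij}\le1/2$, and $b=B_{10}=\Theta(m^{-s})$ satisfies $b\le\varphi(a_1)/2$. We must check that $B_{j0}\ge2b$ for $2\le j\le N/2$.

If $j\le m_0m/2$, then $2a_k\le ja_k\le1/2$ for all $k$. Hence $\varphi(ja_k)\ge2\varphi(a_k)$, as required. Otherwise $m_0m^{k-1}/2<j\le m_0m^k/2$ for some $k\ge2$. For this $k$ we have $ja_k\in(\frac1{2m},\frac12]$, and so

$$
B_{j0}\ge\frac{\varphi(m_0a_1/2)}{2d}\ge\frac{m_0}{4d}\varphi(a_1)\ge2b .
$$

For $s=2$, the cost is the squared Euclidean distance between the points

$$
\frac1{\sqrt{8d}}\Big(\big(\cos2\pi ia_k,\ \sin2\pi ia_k\big)_{k\le d},\ \sigma\sqrt d\Big)\in\mathbb R^{2d+1}.
$$

It remains to verify the dimension and order. Assign to row $(i,\sigma)$ the point $\frac13\big(\{i\mathbf a\}+(1+\sigma,0,\dots,0)\big)\in[0,1]^d$, where braces denote fractional parts. Fix a smooth function $\phi$ equal to $-1$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. Column $(j,\sigma')$ is then represented by

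$$
C_{(j,\sigma')}(x)=\frac1{2d}\sum_k\varphi(3x_k-ja_k)+\frac{1-\sigma'\phi(x_1)}4,
$$

which has order $s$ with a constant independent of $m$.

**(ii)** For even $m$ and $d\ge2$, the grid $\{0,\dots,m-1\}^d$ contains a spanning $m\times m^{d-1}$ rectangular grid, and hence a Hamiltonian cycle. Double all coordinates and add the midpoint of each edge of this cycle. The result is a cycle of $N=2m^d$ integer points.

Each original vertex has no odd coordinate, and each midpoint has exactly one. So two of these points are at distance one only if they are consecutive on the cycle. All other distinct pairs have $\|x-y\|_s^s\ge2$.

Scale the cycle by $1/(16m)$, so that it lies in $[0,1/8]^d$. Translate a second copy by $\frac78\mathbf 1$. Under the cost $\|x-y\|_s^s/d$, entries between the copies are at least $(3/4)^s\ge1/2$. This is a two-cycle cost with step $b=(16m)^{-s}/d$. ∎
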